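\documentclass{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\CCV}{\mathrm{CCV}_{[1:T]}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{The Cumulative Constraint Violation of OGD+Projection is $(\frac83+o(1))\,T^{3/4}$ in Polylogarithmic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cumulative constraint violation (CCV) of the OGD+Projection algorithm for constrained online convex optimization over $T$ rounds in $\R^d$. Balasundaram, Mahendran and Vaze proved a lower bound of $\Omega(T^{\frac{d-1}{2d}})$, and Sarkar and Sinha proved an upper bound of $O(\sqrt T)$, both with constants depending on $d$. We show that the worst-case CCV on the unit ball is $(\frac83+o(1))T^{3/4}$ as soon as $d/\ln^3T\to\infty$, and $T^{3/4-o(1)}$ as soon as $d/\ln T\to\infty$. Logarithmic dimension is necessary, since the CCV is at most $2^{O(d)}\sqrt T$. Retuning the algorithm does not help: when $d/\ln^3T\to\infty$, every step size schedule that guarantees regret $R=o(T)$ has worst-case CCV at least $(1-o(1))T/\sqrt R$, and this is attained when $R/\sqrt T\to\infty$. We also give a lower bound for small $d$, which improves the earlier one for every $d\ge3$ and outgrows $\sqrt T$ once $d-\log_2\ln T\to\infty$.
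\end{abstract}

\section{Introduction}

In constrained online convex optimization (COCO), a learner picks an action $x_t$ from a compact convex set $\cX\subset\R^d$ in each round $t=1,\dots,T$. It is then shown a convex cost function $f_t$ and a convex constraint function $g_t$, both $G$-Lipschitz on $\cX$. The actions that satisfy the first $t$ constraints form the nested closed convex sets
\[
S_0=\cX,\qquad S_t=\{x\in S_{t-1}:g_t(x)\le0\},
\]
and every instance is required to have $S_T\ne\varnothing$. The learner is judged by
\[
\mathrm{Regret}_{[1:T]}=\sum_{t=1}^Tf_t(x_t)-\min_{x\in S_T}\sum_{t=1}^Tf_t(x)
\qquad\text{and}\qquad
\CCV=\sum_{t=1}^T(g_t(x_t))^+ .
\]

\subsection{Prior Work}

\textbf{(A) Time-invariant constraints:} When one known constraint is repeated in all rounds, violations are tolerated only to save the cost of projecting; see \cite{mahdavi,yuan}.

\textbf{(B) Time-varying constraints:} For adversarial constraints, Guo et al.\ \cite{guo} obtained regret $O(\sqrt T)$ and CCV $O(T^{3/4})$ by a penalty method. Sinha and Vaze \cite{sinhavaze} reduced the CCV to $O(\sqrt T\log T)$, with no dependence on $d$. They also proved an $\Omega(\sqrt T)$ lower bound for all algorithms when $d\ge T$.

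The OGD+Projection algorithm of Vaze and Sinha \cite{vazesinha} follows each online gradient descent step by a projection onto $S_t$. It has regret $O(\sqrt T)$. Its CCV is $O(T^{1/3})$ for $d=2$ \cite{bmv-upper}, and at most $C_d\sqrt T$ in general, by Sarkar and Sinha \cite{sarkarsinha}. The constant $C_d$ comes from the theory of self-contracted curves. Sarkar and Chakrabartty \cite{sarkarchak} note that it can grow superpolynomially in $d$, and replace it by $O(\sqrt{d\log(1+d)})$ using a different algorithm.

The closest work to this paper is that of Balasundaram, Mahendran and Vaze \cite{bmv}, who showed that the CCV of OGD+Projection is $\Omega(T^{\frac{d-1}{2d}})$. The bound $\Omega(T^{\frac{d-1}{2(d+3)}})$ of \cite{sarkarsinha} is smaller, but covers all weakly adaptive algorithms. None of these lower bounds exceeds $\sqrt T$ in any dimension.

\textbf{(C) Projections without costs:} When $f_t\equiv0$, OGD+Projection is the greedy algorithm for chasing nested convex bodies. Its path has length at most $d^{O(d)}$ times the diameter \cite{manselli,argue}. Argue et al.\ \cite{argue} announce exponential upper and lower bounds for it, due to Angel, Bubeck and Nazarov. Without costs, however, the squared lengths of the steps have a bounded sum, so the CCV is $O(\sqrt T)$ uniformly in $d$.

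\subsection{Our Contributions}

We raise the lower bound for OGD+Projection to $T^{3/4}$, using only polylogarithmically many dimensions, and prove an upper bound with the same leading constant. The algorithm, the step sizes and the action set are those of \cite{bmv}. Theorems~\ref{thm:main} and~\ref{thm:upper} give the following picture as $T\to\infty$.

\begin{center}
\begin{tabular}{ll}
\toprule
Dimension & Worst-case CCV (unit ball, $G=1$)\\
\midrule
$d\to\infty$ and $d=o(\ln T)$ & $T^{1/2+o(1)}$\\
$2\log_2\ln T\le d\le\ln T$ & $2^{\Theta(d)}\sqrt T$\\
$d/\ln T\to\infty$ & $T^{3/4-o(1)}$\\
$d\ge\ln^3T$ & $\Theta(T^{3/4})$\\
$d/\ln^3T\to\infty$ & $(\frac83+o(1))\,T^{3/4}$\\
\bottomrule
\end{tabular}
\end{center}

Thus OGD+Projection is polynomially worse than the algorithm of \cite{sinhavaze} already for $d\ge\ln T$. Theorem~\ref{thm:steps} shows that in high dimension no other step size schedule repairs this. We do not determine the CCV up to constants for $d\ll\ln^3T$, and we do not claim that $\ln^3T$ is the least dimension in which it is $\Theta(T^{3/4})$.

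\section{OGD+Projection Algorithm \cite{vazesinha}}

Let $\cX=\BB(0,D)$ be the Euclidean ball of radius $D$ in $\R^d$, and let $\PP_S$ denote Euclidean projection onto $S$. We write $\cA$ for the algorithm in the form studied in \cite{bmv}:
\begin{equation}\label{eq:alg}
y_t=x_t-\eta_t\nabla f_t(x_t),\qquad x_{t+1}=\PP_{S_t}(y_t),\qquad \eta_t=\frac{2D}{G\sqrt t}.
\end{equation}
Here $\nabla f_t(x_t)$ is a subgradient of norm at most $G$, and $x_1\in\cX$ is arbitrary but fixed. Regret and CCV both scale with $GD$, so we take $G=D=1$ throughout. Let $V(d,T)$ be the supremum of the CCV of $\cA$ over all instances. Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ for which the following hold.
\begin{enumerate}
\item If $d=d(T)$ satisfies $d/\ln^3T\to\infty$ as $T\to\infty$, then
\[
V(d,T)=\Big(\frac83+o(1)\Big)T^{3/4}.
\]
\item For all $d\ge1$ and $T\ge2$,
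\begin{equation}\label{eq:high}
V(d,T)\ge c\,T^{\frac34-60\sqrt{(\ln T)/d}}.
\end{equation}
\item For all $d\ge1$ and $T\ge2$,
\begin{equation}\label{eq:low}
V(d,T)\ge c\min\Big\{T^{\frac12-2^{-d}}\Big(1+\frac{2^d}{\ln T}\Big)^{0.3},\ T^{0.53}\Big\}.
\end{equation}
\end{enumerate}
All the lower bounds use linear costs and affine constraints that are fixed in advance.
\end{theorem}

Since $\frac{d-1}{2d}=\frac12-\frac1{2d}$, the bound \eqref{eq:low} implies the main theorem of \cite{bmv}, and it has a larger exponent for every $d\ge3$. The next theorem supplies the upper bounds.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for all $d,T\ge1$,
\[
V(d,T)\le\frac83T^{3/4}+CT^{5/8}\qquad\text{and}\qquad V(d,T)\le C\,d^{7/2}\,4^d\sqrt T.
\]
\end{theorem}

For other step sizes we obtain the exact trade-off between regret and CCV.

\begin{theorem}\label{thm:steps}
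Let $d/\ln^3T\to\infty$, $R\to\infty$ and $R/T\to0$ as $T\to\infty$. Replace the step sizes in \eqref{eq:alg} by any nonnegative numbers that are fixed in advance and may depend on $d$ and $T$. If the regret is at most $R$ on every instance, then on some instance
\[
\CCV\ge(1-o(1))\frac{T}{\sqrt R}.
\]
If moreover $R/\sqrt T\to\infty$ and $x_1=0$, then a constant step size gives regret at most $R$ and CCV at most $(1+o(1))T/\sqrt R$ on every instance.
\end{theorem}

In particular, in these dimensions every schedule with regret $O(\sqrt T)$ has CCV $\Omega(T^{3/4})$, and no schedule makes both quantities $o(T^{2/3})$.

The lower bounds rest on two geometric constructions. In the first, the cost pushes the action a distance $\eta$ out of the unit sphere. A nearly tangential projection, of length about $\sqrt{2\eta}$, then returns it to the sphere. The following theorem allows this to happen in every round, in few dimensions, without cutting off any later action.

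\begin{theorem}\label{thm:unit}
There is an absolute constant $C_0$ with the following property. For all $\eta,\varepsilon\in(0,\frac14]$ and every integer $n\ge1/\eta$, there are unit vectors $u_0,\dots,u_n$ in dimension at most $C_0\varepsilon^{-2}\ln^3n$, and a number $h\in[0,2\varepsilon\eta]$, such that the vectors $p_i=(1+\eta)u_{i-1}-u_i$ satisfy
\begin{enumerate}
\item $\ip{p_i}{u_i}=h$ for $1\le i\le n$;
\item $\ip{p_i}{u_j}\le h$ for $1\le i<j\le n$.
\end{enumerate}
\end{theorem}

The second construction handles smaller dimensions. A \emph{chain} of \emph{depth} $\delta>0$ is a sequence of pairs of points $(z_i,q_i)$, $i=1,\dots,N$, called \emph{cuts}, such that $\|z_i-q_i\|=\delta$ and
\begin{equation}\label{eq:chain}
\ip{z_i-q_i}{w-q_i}\le0\qquad\text{for all }j>i\text{ and }w\in\{z_j,q_j\}.
\end{equation}
Its \emph{value} is $N\delta$, its \emph{travel} is $\sum_{i<N}\|z_{i+1}-q_i\|$, and its \emph{radius} is the largest norm of its $2N$ points.

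\begin{theorem}\label{thm:chain}
There are absolute constants $c>0$ and $T_0$ such that the following holds for all $d\ge1$ and $T\ge T_0$. For each of \eqref{eq:high} and \eqref{eq:low}, there is a chain in $\R^d$ whose value is at least the right-hand side, and which has radius at most $1$, travel at most $\sqrt T$ and at most $T/4$ cuts.
\end{theorem}

Theorems~\ref{thm:unit} and~\ref{thm:chain} are proved in Sections~\ref{sec:unit} and~\ref{sec:chain}, and Theorems~\ref{thm:upper} and~\ref{thm:steps} in Sections~\ref{sec:upper} and~\ref{sec:steps}. We first turn the two constructions into instances of COCO.

\subsection{Construction of the cost functions and constraint sets}

\paragraph{Cost functions.}
We always have $x_t\in S_{t-1}$. Hence an \emph{idle} round, with $f_t\equiv g_t\equiv0$, changes neither the action nor the constraint set. As in \cite{bmv}, linear costs can also lead the algorithm along a segment.

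\begin{proposition}\label{prop:walk}
Let $z\in S_{t-1}$. Starting from $x_t$, the action can be moved to $z$ in $\lceil\|z-x_t\|/\eta\rceil$ rounds whose step sizes are at least $\eta$, without changing the constraint set.
\end{proposition}

\begin{proof}
Assume $z\ne x_t$ and let $k=\lceil\|z-x_t\|/\eta\rceil$. In each of the $k$ rounds $\tau$, take $g_\tau\equiv0$ and the $1$-Lipschitz cost $f_\tau(x)=-\ip{z-x_t}{x}/(k\eta_\tau)$. Each gradient step equals $(z-x_t)/k$. The segment $[x_t,z]$ lies in $S_{t-1}$, so the projections do nothing.
\end{proof}

\paragraph{Constraint halfspaces.}
One affine constraint can send the algorithm to a prescribed feasible point.

\begin{proposition}\label{prop:cut}
Let $q\in S_{t-1}$ with $q\ne y_t$, and let $g_t(x)=\ip{y_t-q}{x-q}/\|y_t-q\|$. Then $x_{t+1}=q$ and
\[
g_t(x_t)\ge\|y_t-q\|-\|y_t-x_t\|.
\]
\end{proposition}

\begin{proof}
The point $q$ is the projection of $y_t$ onto the halfspace $\{g_t\le0\}\supseteq S_t$, and $q\in S_t$. So $q=\PP_{S_t}(y_t)$. The inequality holds because $g_t$ is $1$-Lipschitz and $g_t(y_t)=\|y_t-q\|$.
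\end{proof}

\paragraph{Following the unit vectors.}

\begin{proposition}\label{prop:run}
Let $u_0,\dots,u_n$ be as in Theorem~\ref{thm:unit}. Suppose that they all lie in the current constraint set and that the current action is $u_0$. Then, for up to $n$ rounds whose step sizes are at least $\eta$, one can force a violation of at least
\[
\sqrt{2\eta(1-2\varepsilon)}-\eta
\]
in every round. The constraints used are satisfied by every vector orthogonal to $u_0,\dots,u_n$.
\end{proposition}

\begin{proof}
Let $t$ be the $i$th of these rounds. Assume inductively that $x_t=u_{i-1}$ and $u_i,\dots,u_n\in S_{t-1}$. Take $f_t(x)=-(\eta/\eta_t)\ip{u_{i-1}}{x}$, so that $y_t=(1+\eta)u_{i-1}=u_i+p_i$. Taking squared norms gives
\[
\|p_i\|^2=2\eta+\eta^2-2h\ge2\eta(1-2\varepsilon).
\]
Apply Proposition~\ref{prop:cut} with $q=u_i$. Then $x_{t+1}=u_i$, and the violation is at least $\|p_i\|-\eta$. The new constraint reads $\ip{p_i}{x}\le h$. It holds at $u_{i+1},\dots,u_n$ by Theorem~\ref{thm:unit}, and at every vector orthogonal to $p_i$ because $h\ge0$.
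\end{proof}

\paragraph{Following a chain.}
Here we use the scheme of \cite{bmv}, which alternates between leading the algorithm to a point and cutting that point off.

\begin{proposition}\label{prop:realize}
If a chain in $\R^d$ has radius at most $1$, travel at most $\sqrt T$ and $N\le T/4$ cuts, then $V(d,T)$ is at least its value.
\end{proposition}

\begin{proof}
Since $\eta_1=2$, the first round suffices to move the action to $z_1$. When the action has reached $z_i$, take $f_t\equiv0$ and apply Proposition~\ref{prop:cut} with $q=q_i$. This gives violation $\delta$. If $i<N$, then move from $q_i$ to $z_{i+1}$ by Proposition~\ref{prop:walk} with $\eta=2/\sqrt T$. By \eqref{eq:chain}, each target point satisfies all the constraints shown so far; in particular $q_N\in S_T$. The number of rounds used is at most
\[
1+N+\sum_{i<N}\Big(1+\frac{\sqrt T}{2}\|z_{i+1}-q_i\|\Big)\le2N+\frac T2\le T.
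\]
The remaining rounds are idle.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:main}}

\begin{proof}
\textbf{Part 1.} The upper bound is in Theorem~\ref{thm:upper}. For the lower bound, fix an integer $K\ge4$, let $T$ be large, and form $K$ consecutive phases of $n=\lfloor T/K\rfloor$ rounds. All step sizes in phase $j$ are at least $\eta^{(j)}=2/\sqrt{jn}$. For each $j$, take the vectors of Theorem~\ref{thm:unit} with $\eta=\eta^{(j)}$ and $\varepsilon=1/K$. Since $d\ge C_0K^3\ln^3T$ for large $T$, the $K$ families can be placed in mutually orthogonal subspaces of $\R^d$.

In phase $j$, spend at most $\lceil\sqrt T\rceil$ rounds moving to the first vector of the $j$th family, and apply Proposition~\ref{prop:run} in the rest of the phase. Rounds after the last phase are idle. By orthogonality, the constraints of each phase retain the origin and all later families. The instance is therefore feasible, and
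\[
\CCV\ge\sum_{j=1}^K\big(n-\lceil\sqrt T\rceil\big)\Big(2\sqrt{1-2/K}\,(jn)^{-1/4}-2(jn)^{-1/2}\Big).
\]
Consequently,
\[
\liminf_{T\to\infty}\frac{V(d,T)}{T^{3/4}}
\ge2\sqrt{1-2/K}\;\frac1K\sum_{j=1}^K\Big(\frac jK\Big)^{-1/4}
\ge2\sqrt{1-2/K}\int_{1/K}^1s^{-1/4}\,ds .
\]
The last expression tends to $8/3$ as $K\to\infty$.

\textbf{Parts 2 and 3.} For $T\ge T_0$, combine Theorem~\ref{thm:chain} with Proposition~\ref{prop:realize}. For $T<T_0$ it suffices, after decreasing $c$, to see that $V(d,T)\ge1$. For this, take a unit vector $w$ with $\ip{w}{x_1}\ge0$, show $g_1(x)=1+\ip wx$, and leave the other rounds idle.
\end{proof}

\section{Proof of Theorem~\ref{thm:unit}}\label{sec:unit}

The vectors will be an orbit of a rotation. Unit vectors with $\ip{u_i}{u_j}=(1+\eta)^{-|i-j|}$ have both required properties with $h=0$, but they span $n+1$ dimensions. We perturb these inner products to create some slack, write them as an integral over frequencies $\omega$, and keep only a few random frequencies.

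Sampling frequencies to approximate a kernel is the method of random Fourier features \cite{rahimi}. Sampling them with density of order $1/\omega$, as happens below, is the idea behind Bourgain's construction of small sums of sines \cite{bourgain}.

\subsection{Sampling the frequencies}

\begin{lemma}\label{lem:sample}
Let $\mu$ be a nonnegative measure and $a$ a positive function with $0<W=\int a\,d\mu<\infty$. Let $\phi_1,\dots,\phi_J$ be real measurable functions with $|\phi_j|\le a$, and let $\gamma>0$. There is a nonnegative measure $\tilde\mu$, carried by at most $m=\lfloor2W^2\gamma^{-2}\ln(2J)\rfloor+1$ points, such that $|\int\phi_j\,d\tilde\mu-\int\phi_j\,d\mu|\le\gamma$ for all $j$.
\end{lemma}

\begin{proof}
Draw $\omega_1,\dots,\omega_m$ independently from $a\,d\mu/W$, and give $\omega_l$ the mass $W/(m\,a(\omega_l))$. Then $\int\phi_j\,d\tilde\mu$ is the average of $m$ independent variables in $[-W,W]$ with mean $\int\phi_j\,d\mu$. By Hoeffding's inequality, the error exceeds $\gamma$ with probability at most $2e^{-m\gamma^2/(2W^2)}<1/J$. A union bound finishes the proof.
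\end{proof}

\subsection{Construction of the unit vectors}

For $\omega\in[0,\pi]$, let $a(\omega)=|(1+\eta)e^{\ii\omega}-1|$. Then $a(\omega)^2=\eta^2+4(1+\eta)\sin^2(\omega/2)$, so
\begin{equation}\label{eq:a}
\max\{\eta,\,2\omega/\pi\}\le a(\omega)\le2+\eta.
\end{equation}
The function $\eta(2+\eta)/a(\omega)^2$ is the Poisson kernel with parameter $1/(1+\eta)$. By \eqref{eq:a} it is at least $\eta/(2+\eta)>\varepsilon\eta$. Hence
\[
d\mu(\omega)=\frac1\pi\Big(\frac{\eta(2+\eta)}{a(\omega)^2}-\varepsilon\eta\Big)d\omega
\]
is a positive measure on $[0,\pi]$. Its total mass is $1-\varepsilon\eta$, and $\int\cos(\tau\omega)\,d\mu=(1+\eta)^{-\tau}$ for all integers $\tau\ge1$. For $\tau=0,\dots,n-1$, define
\[
\phi_\tau(\omega)=(1+\eta)\cos((\tau+1)\omega)-\cos(\tau\omega)
=\operatorname{Re}\big[e^{\ii\tau\omega}\big((1+\eta)e^{\ii\omega}-1\big)\big].
\]
Then $|\phi_\tau|\le a$, $\int\phi_0\,d\mu=\varepsilon\eta$, and $\int\phi_\tau\,d\mu=0$ for $\tau\ge1$. By \eqref{eq:a} and the substitution $s=2\omega/\pi$,
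\[
W=\int a\,d\mu\le\frac{\eta(2+\eta)}2\int_0^2\frac{ds}{\max\{\eta,s\}}
=\frac{\eta(2+\eta)}2\Big(1+\ln\frac2\eta\Big)\le\frac98\,\eta\,(1+\ln2n).
\]

Apply Lemma~\ref{lem:sample} with $\gamma=\varepsilon\eta/2$ to $\phi_0,\dots,\phi_{n-1}$ and the constant function $\eta\le a$. The factor $\eta$ cancels in $W/\gamma$, so $\tilde\mu$ is carried by $m=O(\varepsilon^{-2}\ln^3n)$ points $\omega_1,\dots,\omega_m$. Let $w_1,\dots,w_m$ be their masses and $Z=\sum_lw_l$. We have
\begin{equation}\label{eq:sampled}
Z\ge1-\varepsilon\eta-\frac\varepsilon2\ge\frac34,
\qquad
\int\phi_\tau\,d\tilde\mu\le\frac{\varepsilon\eta}2\le\int\phi_0\,d\tilde\mu\le\frac{3\varepsilon\eta}2
\quad(1\le\tau<n).
\end{equation}
Identify $\mathbb C^m$ with $\R^{2m}$, and define the unit vectors
\[
u_j=\Big(\sqrt{w_l/Z}\;e^{\ii j\omega_l}\Big)_{l=1}^m,\qquad j=0,\dots,n.
\]

\subsection{Properties of the constructed vectors}

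We have $\ip{u_i}{u_j}=Z^{-1}\int\cos((j-i)\omega)\,d\tilde\mu$. Therefore
\[
\ip{p_i}{u_j}=\frac1Z\int\phi_{j-i}\,d\tilde\mu\qquad(1\le i\le j\le n).
\]
Set $h=Z^{-1}\int\phi_0\,d\tilde\mu$. The case $j=i$ is the first property. The second property and the bounds $0\le h\le2\varepsilon\eta$ follow from \eqref{eq:sampled}. This proves Theorem~\ref{thm:unit}. \qed

\section{Proof of Theorem~\ref{thm:chain}}\label{sec:chain}

We use two operations that increase the value of a chain by adding dimensions. Refinement adds no travel. Fanning adds travel, but gains a large factor from a single dimension.

\subsection{Refining a chain}

A \emph{template} with $m$ extra dimensions is a polygonal path with vertices $X_k=(\xi_k,Y_k)\in\R\times\R^m$, $k=0,\dots,E$, where $E\ge2$, that has the following properties. It runs from $X_0=(1,0)$ to $X_E=(0,0)$, the heights $\xi_k$ are nonincreasing, all edges have the same length $\lambda$, and for $1\le k\le E$,
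\begin{align}
\ip{X_{k-1}-X_k}{X_k-X_l}&\ge0\qquad(k\le l\le E),\label{eq:t1}\\
\ip{X_{k-1}-X_k}{X_k-(0,Y_l)}&\ge0\qquad(0\le l\le E).\label{eq:t2}
\end{align}
Its \emph{length} is $E\lambda$. Condition \eqref{eq:t2} lets all the cuts of a chain share the same $m$ extra dimensions.

\begin{lemma}\label{lem:refine}
Given such a template, a chain in $\R^d$ can be refined to a chain in $\R^{d+m}$ with $E$ times as many cuts, $E\lambda$ times the value, and the same travel. After any number of refinements, the radius is at most three times the original radius.
\end{lemma}

\begin{proof}
The map $A_i(\xi,Y)=(q_i+\xi(z_i-q_i),\,\delta Y)$ is a similarity with ratio $\delta$. Replace the $i$th cut by the cuts $(A_i(X_{k-1}),A_i(X_k))$, $k=1,\dots,E$, which have depth $\lambda\delta$. They form a path from $(z_i,0)$ to $(q_i,0)$, so the travel is unchanged.

Between cuts with the same $i$, condition \eqref{eq:chain} is \eqref{eq:t1}. For $j>i$, write $A_j(X_l)=(w,\delta Y_l)$ with $w\in[q_j,z_j]$. Then $A_j(X_l)=A_i(0,Y_l)+(w-q_i,0)$, and so
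\begin{multline*}
\ip{A_i(X_{k-1})-A_i(X_k)}{A_j(X_l)-A_i(X_k)}\\
=\delta^2\ip{X_{k-1}-X_k}{(0,Y_l)-X_k}+(\xi_{k-1}-\xi_k)\ip{z_i-q_i}{w-q_i}\le0
\end{multline*}
by \eqref{eq:t2} and \eqref{eq:chain}.

Taking $l=E$ in \eqref{eq:t1} gives $\|X_{k-1}\|^2\ge\|X_k\|^2+\lambda^2$. Hence $\|Y_k\|\le1$ and $\lambda^2\le1/E\le1/2$. A refinement thus adds at most $\delta^2$ to the squared radius and at least halves $\delta^2$. All refinements together add at most $2\delta^2$, where $\delta$ is the original depth. This depth is at most twice the original radius.
\end{proof}

\begin{lemma}\label{lem:zigzag}
There is a template with one extra dimension, three edges, and length $3(\sqrt2-1)>2^{0.3}$.
\end{lemma}

\begin{proof}
Let $b=1/(2+\sqrt2)$, so that $1-2b=\sqrt2\,b=\sqrt2-1$. Take the vertices
\[
(1,0),\quad(1-b,b),\quad(1-2b,0),\quad(0,0).
\]
All edges have length $\sqrt2\,b$. Conditions \eqref{eq:t1} and \eqref{eq:t2} ask that the halfplanes $\xi-Y\le\sqrt2\,b$, $\xi+Y\le\sqrt2\,b$ and $\xi\le0$, for $k=1,2,3$ respectively, contain $X_k,\dots,X_3$ and $(0,b)$. They do.
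\end{proof}

Every template has length at most $\sqrt E$, since $\lambda^2\le1/E$. A helix with random frequencies comes within a constant factor of this.

\begin{lemma}\label{lem:helix}
For every integer $n\ge3$, there is a template with at most $66(1+\ln n)^3$ extra dimensions, at most $3n$ edges, and length at least $\sqrt n/6$.
\end{lemma}

\begin{proof}
\textbf{The frequencies.} On the points $\theta_k=\pi k/n$, $1\le k<n$, let $\mu$ have masses $\cot^2(\theta_k)/n$. For an integer $0<\tau<n$,
\[
\sum_{k=1}^{n-1}\frac{\sin^2(\tau\theta_k)}{\sin^2\theta_k}=n\tau-\tau^2,
\qquad
\sum_{k=1}^{n-1}\sin^2(\tau\theta_k)=\frac n2 .
\]
The first identity is Parseval's identity for the indicator of $\tau$ consecutive elements of $\mathbb Z/n\mathbb Z$. Hence $\int\sin^2(\tau\theta)\,d\mu=\tau-\tau^2/n-1/2$ for $0<\tau<n$, while this integral vanishes for $\tau\in\{0,n\}$. For integers $\tau$, put
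\[
\phi_\tau(\theta)=\sin^2((\tau+1)\theta)-\sin^2(\tau\theta)=\sin\theta\,\sin((2\tau+1)\theta).
\]
Taking differences,
\[
\frac{2\tau+1}n+\int\phi_\tau\,d\mu=
\begin{cases}1/2,&\tau=0,\\ 1,&1\le\tau\le n-2,\\ 3/2,&\tau=n-1.\end{cases}
\]
In particular, $|\int\phi_\tau\,d\mu|\le1$ for $0\le\tau<n$.

Apply Lemma~\ref{lem:sample} to $\phi_0,\dots,\phi_{n-1}$ with $a(\theta)=\sin\theta$ and $\gamma=1/4$. Here
\[
W\le\sum_{k=1}^{n-1}\frac1{n\sin\theta_k}\le\sum_{k=1}^{n-1}\frac1{2\min\{k,n-k\}}\le1+\ln n.
\]
We obtain a measure $\tilde\mu$ with masses $w_1,\dots,w_m$ at points $\vartheta_1,\dots,\vartheta_m$ among the $\theta_k$, where $m\le33(1+\ln n)^3$. The function $b(\tau)=\int\phi_\tau\,d\tilde\mu$ is $n$-periodic on $\mathbb Z$, and
\begin{equation}\label{eq:b}
|b|\le\frac54,\qquad
\frac14\le\frac1n+b(0)\le\frac34\le\frac{2\tau+1}n+b(\tau)\quad(1\le\tau<n).
\end{equation}

\textbf{The path.} For $0\le k\le n$, define
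\[
Y_k=\Big(\tfrac12\sqrt{w_j}\,\big(e^{2\ii k\vartheta_j}-1\big)\Big)_{j=1}^m\in\mathbb C^m=\R^{2m}.
\]
Then $Y_0=Y_n=0$ and $\|Y_k-Y_l\|^2=\int\sin^2((l-k)\theta)\,d\tilde\mu$. Expanding $\|Y_{k-1}-Y_l\|^2$ gives
\begin{equation}\label{eq:polar}
2\ip{Y_{k-1}-Y_k}{Y_k-Y_l}=b(l-k)-b(0).
\end{equation}
Let $\lambda=\sqrt{1/n+b(0)}\in[\frac12,1]$, $n'=\lceil\sqrt n/\lambda\rceil$ and $H=\sqrt n+n'\lambda$. Then $n'\le2n$ and $2\sqrt n\le H\le3\sqrt n$. The path first visits
\[
X_k=(H-k/\sqrt n,\ Y_k),\qquad k=0,\dots,n,
\]
and then descends from $X_n=(n'\lambda,0)$ to the origin in $n'$ equal steps. All its edges have length $\lambda$.

\textbf{The two conditions.} Let $1\le k\le n$. For $l=k+\tau$ with $1\le\tau\le n-k$, \eqref{eq:polar} and \eqref{eq:b} give
\[
2\ip{X_{k-1}-X_k}{X_k-X_l}=\Big(\frac{2\tau+1}n+b(\tau)\Big)-\Big(\frac1n+b(0)\Big)\ge0.
\]
For $0\le l\le n$, they give
\[
2\ip{X_{k-1}-X_k}{X_k-(0,Y_l)}=\frac2{\sqrt n}\Big(H-\frac k{\sqrt n}\Big)+b(l-k)-b(0)\ge2-\frac54-\frac34=0.
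\]
The vertices with $l>n$ have $Y_l=Y_0=0$ and lie on the segment from $X_n$ to $(0,Y_0)$. So both conditions extend to these $l$. For $k>n$ the edge is parallel to the first axis, and both conditions hold because the heights are nonincreasing and nonnegative. Dividing the path by $H$ yields a template of length at least $n\lambda/H\ge\sqrt n/6$.
\end{proof}

\subsection{Fanning a chain}

\begin{lemma}\label{lem:fan}
Let a chain in $\R^d$ have depth $\delta$ and value $v$, and let $k\ge1$ be an integer. There is a chain in $\R^{d+1}$ of depth $\delta/4$ and value $kv/4$, whose travel is larger by at most $7k^2v$ and whose radius is larger by at most $2k^2\delta$.
\end{lemma}

\begin{proof}
Let $\nu_i=(z_i-q_i)/\delta$ and $\rho=2k^2\delta$. For $\theta\in\{0,\frac1k,\dots,\frac{k-1}k\}$, define
\[
\nu_{i,\theta}=(\nu_i\cos\theta,\ \sin\theta),\qquad
z_{i,\theta}=(z_i,0)+\rho\,\nu_{i,\theta},\qquad
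q_{i,\theta}=z_{i,\theta}-\frac\delta4\nu_{i,\theta},
\]
and order the pairs $(i,\theta)$ lexicographically. If $(j,\varphi)$ comes after $(i,\theta)$, then
\[
\ip{\nu_{i,\theta}}{z_{i,\theta}-z_{j,\varphi}}
=\cos\theta\,\ip{\nu_i}{z_i-z_j}+\rho\big(1-\ip{\nu_{i,\theta}}{\nu_{j,\varphi}}\big)\ge\frac\delta2 .
\]
Indeed, both terms are nonnegative. For $j>i$, the first is at least $\delta\cos1$ by \eqref{eq:chain}. For $j=i$, the second is $\rho(1-\cos(\varphi-\theta))\ge\rho/(4k^2)$. Replacing either point $z$ by its $q$ changes the left side by at most $\delta/4$, so the new cuts satisfy \eqref{eq:chain}.

The value and the radius are as claimed. By \eqref{eq:chain}, the travel of a chain is at most the sum of the distances between its consecutive points $z$. For a fixed $i$ these distances sum to at most $\rho$, and the step from $i$ to $i+1$ has length at most $\|z_{i+1}-q_i\|+\delta+2\rho$. So the travel grows by at most $N(\delta+3\rho)\le7k^2v$.
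\end{proof}

\begin{lemma}\label{lem:fans}
Let a chain in $\R^d$ have depth $\delta$ and value $v$. Let $\Lambda>0$ and an integer $s\ge0$ satisfy $r:=4^sv/\Lambda\le1$. There is a chain in $\R^{d+s}$ with value at least $\Lambda\,r^{2^{-s}}/256$ and at most $4^s\Lambda/\delta$ cuts, whose travel is larger by at most $10\Lambda$ and whose radius is larger by at most $3000\,\delta/r$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:fan} $s$ times. If $v_j$ is the value after $j$ applications, put $r_j=4^{s-j}v_j/\Lambda$ and use $k_j=\lceil r_j^{-1/2}\rceil$ in the next one. Then $r_0=r$ and $r_{j+1}=k_jr_j/16$. By induction,
\[
r_j\le1,\qquad k_j^2\le4/r_j,\qquad \sqrt{r_j}/16\le r_{j+1}\le\sqrt{r_j}/8 .
\]
Thus $256\,r_{j+1}\ge\sqrt{256\,r_j}$, which gives $256\,r_j\ge r^{2^{-j}}\ge r$. The final chain has value $r_s\Lambda$ and depth $4^{-s}\delta$, so its value and its number of cuts are as claimed. The travel and the radius grow by at most
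\[
\sum_{j<s}7k_j^2v_j\le28\Lambda\sum_{j<s}4^{j-s}\le10\Lambda
\qquad\text{and}\qquad
\sum_{j<s}2k_j^2\,4^{-j}\delta\le\frac43\cdot\frac{2048\,\delta}r .\qedhere
\]
\end{proof}

\subsection{Lower bounds on the value of the constructed chains}

We take $T_0$ large enough for the estimates below; none of these requirements depends on $d$. It suffices to bound the radius by an absolute constant, since the chain can then be scaled into the unit ball.

\medskip\noindent\textbf{The bound \eqref{eq:high}.}
Let $L=\ln T\ge20$ and $s=\lceil4\sqrt{L^3/d}\,\rceil$. If $s>L/10$, then $\sqrt{L/d}>1/80$. The exponent in \eqref{eq:high} is then negative, and one cut of depth $1$ suffices. So assume $s\le L/10$.

Let $P=\lfloor\sqrt T/4\rfloor$ and $d_0=\lceil8L\rceil$. By Hoeffding's inequality, two independent uniform vectors of $\{\pm d_0^{-1/2}\}^{d_0}$ have inner product above $1/2$ with probability at most $e^{-d_0/8}\le1/T$. Hence there are unit vectors $z_1,\dots,z_P\in\R^{d_0}$ with pairwise inner products at most $1/2$. The cuts $(z_i,z_i/2)$ form a chain with value $P/2$, radius $1$ and travel at most $\sqrt T$.

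Let $n=\lfloor T^{1/(2s)}/3\rfloor$. Since $T^{1/(2s)}\ge e^5$, we have $n\ge T^{1/(2s)}/4\ge3$. Refine the chain $s$ times with the template of Lemma~\ref{lem:helix}. The result has radius at most $3$, travel at most $\sqrt T$, and at most $P(3n)^s\le T/4$ cuts. Using $1+\ln n\le L/(2s)$ and $L^3/s^2\ge100L$, its dimension is at most
\[
d_0+66s\Big(\frac L{2s}\Big)^3\le9L+\frac{9L^3}{s^2}\le\frac{10L^3}{s^2}\le d.
\]
Since $4\ln12<10$, its value is at least
\[
\frac P2\Big(\frac{\sqrt n}6\Big)^s\ge\frac P2\,T^{1/4}\,12^{-s}\ge\frac P{24}\,T^{\frac14-10\sqrt{L/d}}.
\]
This gives \eqref{eq:high}.

\medskip\noindent\textbf{The bound \eqref{eq:low}.}
Let $\Lambda=\sqrt T/20$ and $\sigma=\lceil\log_2\ln T\rceil$, so that $\ln T\le2^\sigma\le2\ln T$. Write $\Gamma_M$ for the chain in $\R$ with the cuts $(1-\frac{i-1}M,\,1-\frac iM)$, $i=1,\dots,M$. It has depth $1/M$, value $1$, radius $1$ and no travel.

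\smallskip\noindent\textbf{Case 1: $d\le\sigma+3$.}
Apply Lemma~\ref{lem:fans} to $\Gamma_M$ with $s=d-1$ and $M=\lceil4^{-s}\Lambda\rceil$. Here $r=4^s/\Lambda\in[T^{-1/2},1]$ and $\delta/r\le1$. The resulting chain lies in $\R^d$. It has radius at most $3001$, travel at most $\sqrt T/2$, and at most $4^s\Lambda M\le2\Lambda^2\le T/4$ cuts. Its value is at least $\Lambda T^{-2^{-d}}/256$. This gives \eqref{eq:low}, because $2^d/\ln T\le16$.

\smallskip\noindent\textbf{Case 2: $d>\sigma+3$.}
We first reach a value of order $\sqrt T$ with far fewer than $T$ cuts. Let $k=\lceil T^{1/8}\rceil$, and apply Lemma~\ref{lem:fan} twice to $\Gamma_{k^2}$ with this $k$. We get a chain in $\R^3$ with depth $\delta=1/(16k^2)$, value $k^2/16$, radius at most $4$ and travel $O(T^{3/8})$.

Next apply Lemma~\ref{lem:fans} with $s=\sigma$. Here
\[
r=\frac{4^\sigma k^2}{16\Lambda}\in[1/T,1],\qquad
r^{2^{-\sigma}}\ge\frac1e,\qquad
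\frac\delta r=\frac{\Lambda}{4^\sigma k^4}\le1 .
\]
We get a chain in $\R^{\sigma+3}$ with value at least $\Lambda/(256e)$, radius at most $3004$, travel at most $\sqrt T$, and $O(T^{3/4}\ln^2T)$ cuts.

Finally, refine it $j=\min\{d-\sigma-3,\ \lfloor\frac15\log_3T\rfloor\}$ times with the template of Lemma~\ref{lem:zigzag}. The number of cuts is $O(T^{0.95}\ln^2T)$, hence at most $T/4$, and the value is $\Omega(2^{0.3j}\sqrt T)$. If $j=d-\sigma-3$, then $2^j\ge2^d/(16\ln T)\ge\frac1{32}(1+2^d/\ln T)$. Otherwise $2^{0.3j}\ge\frac12T^{0.06\log_32}\ge\frac12T^{0.03}$. In both cases \eqref{eq:low} follows, which proves Theorem~\ref{thm:chain}. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

Since $g_t(x_{t+1})\le0$ and $g_t$ is $1$-Lipschitz,
\begin{equation}\label{eq:move}
\CCV\le\sum_{t=1}^T\|x_t-x_{t+1}\|.
\end{equation}
We bound this sum in two ways.

\subsection{The dimension-free bound}

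We telescope squared distances and apply the Cauchy--Schwarz inequality, which is a standard route to $T^{3/4}$ bounds (compare \cite{yuan,guo}). To get the exact constant, we measure distances from the point of least norm in the constraint set.

\begin{lemma}\label{lem:blocks}
Let the step sizes be arbitrary nonnegative numbers. Partition the rounds into $K$ intervals $I$ of at most $n$ rounds each. With $E_I=\sum_{t\in I}\eta_t$ and $E=\sum_IE_I$,
\[
\CCV\le\sum_I\sqrt{2|I|E_I}+2\sqrt{KT}+\sqrt{nE}.
\]
\end{lemma}

\begin{proof}
For $z\in S_t$, the projection satisfies $\ip{y_t-x_{t+1}}{x_{t+1}-z}\ge0$. Since $\|y_t-x_t\|\le\eta_t$, expanding $\|x_t-z\|^2$ gives
\begin{equation}\label{eq:step}
\|x_t-x_{t+1}\|^2\le\|x_t-z\|^2-\|x_{t+1}-z\|^2+2\eta_t\|x_{t+1}-z\|.
\end{equation}
Let $c_t=\PP_{S_t}(0)$. Every $x\in S_t$ satisfies $\|x-c_t\|^2\le\|x\|^2-\|c_t\|^2\le1$. For $I=\{a+1,\dots,b\}$, put $\Delta_I=\|c_b-c_a\|$. Then $\Delta_I^2\le\|c_b\|^2-\|c_a\|^2$, so $\sum_I\Delta_I^2\le1$.

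For $t\in I$ we have $x_{t+1}\in S_a$, and hence $\|x_{t+1}-c_b\|\le1+\Delta_I$. Sum \eqref{eq:step} over $I$ with $z=c_b$ and apply Cauchy--Schwarz:
\[
\sum_{t\in I}\|x_t-x_{t+1}\|\le\sqrt{|I|\big(4+2(1+\Delta_I)E_I\big)}
\le2\sqrt{|I|}+\Big(1+\frac{\Delta_I}2\Big)\sqrt{2|I|E_I}.
\]
Now sum over $I$, using $\sum_I\sqrt{|I|}\le\sqrt{KT}$ and $\sum_I\Delta_I\sqrt{|I|E_I}\le\sqrt{nE}$.
\end{proof}

For $\eta_t=2/\sqrt t$, use intervals of $n=\lceil T^{3/4}\rceil$ rounds, the last one possibly shorter. Then $K\le\lceil T^{1/4}\rceil$ and $E\le4\sqrt T$, so the last two terms in Lemma~\ref{lem:blocks} are $O(T^{5/8})$. In the main term, the first interval contributes $O(n^{3/4})=O(T^{9/16})$. For $j\ge1$, the interval that starts after round $jn<T$ contributes at most
\[
2n(jn)^{-1/4}\le2\int_{(j-1)n}^{jn}t^{-1/4}\,dt.
\]
These contributions sum to at most $\frac83T^{3/4}$. This proves the first bound.

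\subsection{The bound in small dimensions}

We use the mean width argument of Manselli and Pucci \cite{manselli}, which was extended to approximately self-contracted curves in \cite{ddd}. Following \cite{sarkarsinha}, we append the sum of the step sizes to the iterates as an extra coordinate. The factor $4^d$ comes from the Rogers--Shephard inequality \cite{rogers}: every convex body $Q\subset\R^k$ satisfies $\operatorname{vol}(Q-Q)\le\binom{2k}k\operatorname{vol}(Q)$.

Let $k=d+1$ and $\varepsilon=1/(4k^2)$, and let $B$ be the unit ball of $\R^k$. Let $v$ be a uniformly random point of $(1+1/k)B$.

\begin{lemma}\label{lem:cone}
Let $U\subset\R^k$ be a finite nonempty set of unit vectors with pairwise inner products at least $-\varepsilon$. With probability at least $4^{-k}/e$, we have $\ip vu\ge(2k)^{-3/2}$ for all $u\in U$.
\end{lemma}

\begin{proof}
A nonnegative combination of at most $k+1$ vectors of $U$ satisfies
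\[
\Big\|\sum_i\beta_iu_i\Big\|^2\ge\Big(\frac1{k+1}-\varepsilon\Big)\Big(\sum_i\beta_i\Big)^2\ge\frac1{2k}\Big(\sum_i\beta_i\Big)^2 .
\]
By Carath\'eodory's theorem, this has two consequences. First, the point of least norm in the convex hull of $U$ has norm at least $(2k)^{-1/2}$. The unit vector $w$ in its direction therefore satisfies $\ip wu\ge(2k)^{-1/2}$ for all $u\in U$. Second, every point of $B$ in the cone generated by $U$ belongs to the convex body
\[
Q=\{x\in B:\ip xu\ge-\varepsilon\sqrt{2k}\ \text{ for all }u\in U\}.
\]
Given $z\in B$, let $b$ be its projection onto that cone. Then $\|b\|^2+\|b-z\|^2=\|z\|^2$, and $\ip{b-z}u\ge0$ for all $u\in U$. So both $b$ and $b-z$ lie in $Q$. Hence $B\subseteq Q-Q$, and $\operatorname{vol}(Q)\ge4^{-k}\operatorname{vol}(B)$.

The translate $Q+w/k$ lies in $(1+1/k)B$, so it contains $v$ with probability at least $4^{-k}/e$. In that case $\ip vu\ge k^{-1}(2k)^{-1/2}-\varepsilon\sqrt{2k}=(2k)^{-3/2}$ for all $u\in U$.
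\end{proof}

Define the distinct points $X_t=(x_t,\ \varepsilon^{-1}\sum_{\tau<t}\eta_\tau)\in\R^k$ for $1\le t\le T+1$. Let $a<b\le s$. For $t<b$ we have $x_s\in S_t$, so $\|x_{t+1}-x_s\|\le\|x_t-x_s\|+\eta_t$. Since the last coordinate of $X_t$ is increasing,
\[
\|X_b-X_s\|\le\|X_a-X_s\|+\sum_{a\le t<b}\eta_t\le\|X_a-X_s\|+\varepsilon\|X_a-X_b\|.
\]
With $u=X_a-X_b$ and $u'=X_a-X_s$, this reads $\|u-u'\|\le\|u'\|+\varepsilon\|u\|$. Squaring gives $\ip u{u'}\ge-\varepsilon\|u\|\|u'\|$. The triangle inequality gives $\|u'\|\ge\frac{1-\varepsilon}2\|u\|\ge\frac13\|u\|$.

Thus, for each $a\le T$, the vectors $X_a-X_s$ with $s>a$ have length at least $\frac13\|X_a-X_{a+1}\|$, and Lemma~\ref{lem:cone} applies to their directions. For $\Phi_a=\max_{a\le s\le T+1}\ip v{X_s}$, we obtain
\[
\mathbb E[\Phi_a-\Phi_{a+1}]=\mathbb E\Big[\Big(\min_{s>a}\ip v{X_a-X_s}\Big)^+\Big]
\ge\frac{\|x_a-x_{a+1}\|}{3e\,4^k(2k)^{3/2}} .
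\]
On the other hand, $\Phi_1-\Phi_{T+1}\le\|v\|\max_s\|X_s-X_{T+1}\|\le\frac32(2+16k^2\sqrt T)$. Summing over $a$ and using \eqref{eq:move} proves the second bound of Theorem~\ref{thm:upper}. \qed

\section{Proof of Theorem~\ref{thm:steps}}\label{sec:steps}

\textbf{Lower bound.} Let $k=\lfloor2R\rfloor+1$. We claim that fewer than $k$ rounds have $\eta_t\le1/k$. Otherwise, select $k$ such rounds and a unit vector $w$ with $\ip w{x_1}\le0$. Show $f_t(x)=-\ip wx$ and $g_t\equiv0$ in the selected rounds, and leave the others idle. After $i$ selected rounds, the action is within distance $i/k$ of $x_1$. The regret against $w$ is then at least
\[
\sum_{i=0}^{k-1}\Big(1-\frac ik\Big)=\frac{k+1}2>R,
\]
a contradiction.

Now fix $\varepsilon\in(0,\frac14]$ and apply Theorem~\ref{thm:unit} with $\eta=1/k$ and $n=T$. For large $T$ its hypotheses hold, and the vectors fit in $\R^d$. Leave idle all rounds with $\eta_t\le1/k$. Use at most $2k$ of the other rounds to reach $u_0$, and apply Proposition~\ref{prop:run} in the rest. This gives
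\[
\CCV\ge(T-3k)\Big(\sqrt{\frac{2(1-2\varepsilon)}k}-\frac1k\Big)=\big(\sqrt{1-2\varepsilon}-o(1)\big)\frac T{\sqrt R}.
\]
Since $\varepsilon$ is arbitrary, the lower bound follows.

\textbf{Upper bound.} Use the constant step size $\eta=1/(R+\sqrt{R^2-T})=(1+o(1))/(2R)$. Every $x^\star\in S_T$ lies in all the sets $S_t$. So convexity and the nonexpansiveness of projections give
\[
2\eta\big(f_t(x_t)-f_t(x^\star)\big)\le\|x_t-x^\star\|^2-\|x_{t+1}-x^\star\|^2+\eta^2 .
\]
As $x_1=0$, the regret is at most $\frac1{2\eta}+\frac{\eta T}2=R$. Finally, $\eta T\to\infty$, and Lemma~\ref{lem:blocks} with $n=\lceil\sqrt{T/\eta}\,\rceil$ and $K=\lceil T/n\rceil$ gives
\[
\CCV\le T\sqrt{2\eta}+O\big(\sqrt T\,(\eta T)^{1/4}\big)=(1+o(1))\frac T{\sqrt R}.
\]
This proves Theorem~\ref{thm:steps}. \qed

\end{document}
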